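# Full Rankings versus Top-k Ballots: A Superpolynomial Gap for Moment Methods in the Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Plackett-Luce model, the generalized method-of-moments is efficient whether agents report full rankings or only their top $k$ alternatives. We show that for the probit model, in which utilities are jointly normal with unknown mean and covariance, the two kinds of data have very different worst-case complexity.

From full rankings, the ranking distribution of every probit model on $m$ alternatives can be learned to total variation $\epsilon$ in time polynomial in $m$ and $1/\epsilon$. From top-$k$ ballots, polynomially many observations still suffice to learn the ballot distribution. However, every moment method, formalized as a statistical query algorithm, has cost $m^{\Omega(k)}$ for fixed $k\ge5$ and inverse polylogarithmic accuracy. At accuracy $1/m$, the cost is superpolynomial whenever $k\to\infty$ and $k\le m-m^{\Omega(1)}$.

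For top choices from menus of size $s=9,13,17,\ldots$, drawn from a particular distribution, we prove a cost of at least $\frac1{10}(m/2s)^{(s-1)/2}$ at accuracy $6^{-s}$. This holds even with zero means and well-conditioned menus. Finally, any polynomial-time learner for choices from menus, or for ballots with $\log_2m\le k\le m-m^{\Omega(1)}$, would learn noisy parities of $L$ bits in time $2^{\tilde O(\sqrt L)}$.

## 1 Introduction

Surveys, elections and recommender systems must decide how much of a ranking to ask for. Short ballots are easier on the agents, while long ballots carry more information. This paper studies how that decision affects the computation needed to aggregate the answers.

Azari Soufiani, Chen, Parkes and Xia [2] estimate the Plackett-Luce model (PL) by *breaking* rankings into pairwise comparisons and applying the generalized method-of-moments (GMM). Their top-$k$ breaking is consistent and needs only top-$k$ ballots. They conjecture that a smaller $k$ gives a faster but less accurate estimator, and they propose partial orders as a next step. They also note that PL fits their real data poorly, which motivates richer random utility models [3].

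The classical model with correlated utilities is Thurstone's general model [19], also called *multinomial probit*. Its difficulty is traditionally attributed to the integrals in its likelihood, which led to simulated moments [16]. Recently, Cherapanamjeri et al. [8] estimated its parameters in polynomial time from choices among triples, under nondegeneracy conditions. This does not tell us what can be learned from top-$k$ ballots, or from choices among larger menus that the analyst did not select.

**Our Contributions.** We show that truncating rankings creates a computational barrier for probit. The barrier concerns prediction, so it applies even to methods that never estimate probit parameters or evaluate a likelihood.

- *Full rankings are easy* (Theorem 1). For every mean, covariance and menu distribution, a GMM based on products of two pairwise comparisons learns the ranking distribution in polynomial time.
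- *Top choices are hard* (Theorem 2). For a particular distribution of menus of size $s$, the exponent in the cost of every moment method grows linearly with $s$. The required accuracy depends only on $s$.
- *Top-$k$ ballots are hard, even when every agent sees all alternatives* (Theorem 3). For fixed $k\ge5$ and inverse polylogarithmic accuracy, the worst-case cost is $m^{\Theta(k)}$. Up to a constant factor in the exponent, no moment method beats a histogram of the ballots.

Here a moment method is a statistical query algorithm (Definition 1), and the bounds are unconditional. For unrestricted algorithms we give reductions from learning parity with noise, using menus or ballots of at least logarithmic length. The sample complexity is polynomial throughout (Proposition 1). The lower bounds extend to PL with jointly normal log-weights, also called normal mixed logit (Corollary 2).

In particular, moment methods can learn the distribution of the top half of a probit ranking at polynomial cost if they also see the bottom half. In the worst case, they cannot do so from the top half alone.

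Earlier negative results for breaking concern particular estimators. For symmetric independent noise, only the full breaking is consistent for the estimators of [4, 23]. Khetan and Oh [14] exhibit a tradeoff within a family of PL estimators. Fotakis et al. [10] prove hardness of fitting a Gaussian mean to coarse data with nonconvex cells, whereas each ballot describes a convex set of utility vectors. Second choices are known to help in estimating substitution patterns [5], and our results give a computational reason to collect longer rankings. To our knowledge, they are the first superpolynomial lower bounds for learning probit that allow the output to lie outside the model.

Technically, the upper bound is the shorter part. It combines second-order moment fitting [9, 15] with a normal comparison inequality [17, 18]. The lower bounds use switching of signed cycles [22], which also governs identifiability of determinantal point processes [20], together with standard arguments about parities [6, 12, 13]. The new steps are a probit model whose choices reveal only a parity, and a way to simulate random menus inside one fixed set of alternatives.

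## 2 Preliminaries

Let $\mathcal C=\{c_1,\ldots,c_m\}$. In a *probit model*, each agent independently draws $U\sim\mathcal N(\mu,\Sigma)$ and ranks the alternatives by decreasing utility. We allow any positive semidefinite $\Sigma$, and break ties in favor of the smaller index.

The agent is offered a *menu* $S\subseteq\mathcal C$, drawn from a distribution $\pi$ independently of $U$. Her *top-$k$ ballot* $d$ lists her best $\min(k,|S|)$ alternatives of $S$ in order. An *observation* is the pair $(S,d)$. The setting of [2] is $S=\mathcal C$.

A *predictor* is a randomized procedure that takes a menu and an initial segment of a ballot, and draws the next entry. Iterating it defines a distribution $\hat P(\cdot|S)$. Its *error* is
$$E_{S\sim\pi}\,\mathrm{TV}\big(\hat P(\cdot|S),P(\cdot|S)\big),$$
which is the total variation distance between the two laws of an observation. An algorithm *learns to accuracy $\epsilon$* if it outputs a predictor of error at most $\epsilon$ with probability at least $2/3$. It is a *polynomial-time learner* if, for every $\epsilon$, both it and its predictor run in time $\mathrm{poly}(m,1/\epsilon)$.

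**Definition 1.** *A moment algorithm adaptively chooses $q\ge1$ functions $g(S,d)\in[-1,1]$. For each, it receives a number within $\tau$ of $E[g]$, and it must succeed for all such answers. Its cost is $q/\tau^2$. All other computation is free.*

This is the statistical query model of Kearns [12]. The cost represents the work of averaging $q$ functions over $\tau^{-2}$ observations.

**Example 1.** For any breaking $G$, the algorithm of [2] sees the data only through the $m(m-1)$ off-diagonal entries of its matrix $P_G(D)$. Each entry is a sample moment. More generally, Definition 1 covers any GMM or gradient method whose guarantee uses only the accuracy of bounded sample averages.

For $\theta,I\in\{0,1\}^L$, let $\chi_\theta(I)=(-1)^{\theta\cdot I}$. In *learning parity with noise* (LPN), we receive independent pairs $(I,y)$. Here $I$ is uniform, and $y$ is $\chi_\theta(I)$ flipped with probability $1/4$. We must find $\theta$ with probability at least $1/2$. The best running time we know of is $2^{O(L/\log L)}$ [7].

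We write $\Phi,\phi$ for the standard normal distribution function and density. Their bivariate versions with correlation $\rho$ are $\Phi_2(\cdot,\cdot;\rho)$ and $\phi_2(\cdot,\cdot;\rho)$.

## 3 Generalized Method-of-Moments for the Probit Model

There are $N=\binom m2$ pairs of alternatives. For a pair $a=\{c_i,c_j\}$ with $i<j$, let $X_a$ indicate $c_i\succ c_j$. The full breaking estimates $E[X_a]$. We use the *second-order breaking*, which estimates $M_{ab}=E[X_aX_b]$.

**Definition 2.** *A threshold model on an index set $A$ is the law of $(\mathbf 1\{Z_a\le z_a\})_{a\in A}$, where $Z\sim\mathcal N(0,R)$, $R$ is a correlation matrix, and $z_a\in[-\infty,\infty]$.*

Standardizing the utility differences shows that $(X_a)$ follows a threshold model. Algorithm 1 fits such a model without requiring its comparisons to be transitive.

> **Algorithm 1**
>
> **Input:** $n$ menus, each with a full ranking.
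>
> 1. Let $n_{ab}$ count the menus containing $a\cup b$. Let $\hat M_{ab}$ be the average of $X_aX_b$ over them, or $0$ if there are none. Set $\delta_{ab}=\sqrt{\ln(200N^2)/(n_{ab}+1)}$ and $\delta_0=(n+1)^{-1/2}$.
> 2. Choose $\hat z_a=O(\sqrt{\log(2/\delta_0)})$ with $|\Phi(\hat z_a)-\hat M_{aa}|\le\delta_0$.
> 3. Find a correlation matrix $\hat R\succeq(\delta_0^2/4)\,\mathrm{Id}$ with $|\Phi_2(\hat z_a,\hat z_b;\hat R_{ab})-\hat M_{ab}|\le7\delta_{ab}$ for all $a\ne b$.
>
> **Output:** The following predictor. Given a menu and a list, sample the threshold model $(\hat z,\hat R)$, conditioned on each listed alternative beating all other members of the menu not listed before it. Return an unlisted member with the most wins against unlisted members.

Since $\Phi_2$ is increasing in $\rho$, Step 3 is a semidefinite program. All proofs are in the supplementary material.

### 3.1 Consistency

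Second moments control the whole distribution, even where they determine the parameters poorly.

**Lemma 1.** *Threshold models $P,P'$ on $A$, with second-moment matrices $M,M'$, satisfy*
$$\mathrm{TV}(P,P')\le\sum_{a,b\in A}\big(|M_{ab}-M'_{ab}|+2|M_{aa}-M'_{aa}|\big).$$

### 3.2 Complexity

**Theorem 1.** *Consider any probit model and any distribution of menus of size at most $s$. From $n=O(m^4s^4\epsilon^{-2}\log m)$ full rankings of menus, Algorithm 1 learns to accuracy $\epsilon$ in polynomial time. It can also be run as a moment algorithm of cost $\mathrm{poly}(m,1/\epsilon)$.*

The same predictor has error at most $\epsilon$ on top-$k$ ballots, for every $k$. If running time is ignored, those ballots are also sufficient as input.

**Proposition 1.** *For every $k$ and every menu distribution, the top-$k$ ballot distribution of a probit model can be learned to accuracy $\epsilon$ from $O(m^4\epsilon^{-2}\log(m/\epsilon))$ top-$k$ ballots.*

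## 4 Time-Efficiency Tradeoff for Top-k Ballots

Both lower bounds are built from one example.

**Example 2 (a cycle of twins).** Fix an even $r\ge4$, a number $\lambda\in(0,1/2]$, and signs $x\in\{\pm1\}^r$. Let $\xi_t$ and $\eta_{t,\pm}$ be independent standard normals for $t=1,\ldots,r$, and put $\xi_{r+1}=\xi_1$. Define $r$ pairs of *twins* with utilities
$$W_{t,\pm}=\pm\lambda(\xi_t+x_t\xi_{t+1})+\eta_{t,\pm}.\tag{1}$$
Full rankings expose $x_t$, which is the sign of the correlation between the comparisons within pairs $t$ and $t+1$. However, the distribution of the winner depends only on the product $x_1\cdots x_r$ (Lemma 2).

### 4.1 Top Choices from Menus

**Theorem 2.** *Let $r\ge4$ be even, $s=2r+1$ and $m\ge2s$. There are a known distribution of menus of size $s$ and a family of probit models with the following properties. All means are zero, and the covariance matrix of every offered menu has eigenvalues in $[1,3]$. Moreover:*

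1. *Every moment algorithm that learns this family from top choices to accuracy $6^{-s}$ has cost at least*
$$\frac1{10}\Big(\frac m{2s}\Big)^{(s-1)/2}.$$
2. *A polynomial-time learner for these families with $s=O(\log m)$ would solve LPN in time $2^{O(\sqrt L)}$.*

Tabulating all menus and winners costs $m^{O(s)}/\epsilon^2$. So for fixed $s$, the exponent is optimal up to an absolute constant factor. In particular, no moment algorithm has cost $f(s,\epsilon)\cdot\mathrm{poly}(m)$, for any function $f$.

### 4.2 Top-k Ballots over All Alternatives

We now remove the menus. The utilities themselves will select one pair of twins for each position of the cycle, and the first entries of the ballot will announce the selection.

**Theorem 3.** *Suppose that every agent reports a top-$k$ ballot over $\mathcal C$. There is an absolute constant $A_0$ such that the following hold.*

1. *Let $r\ge4$ be even, $k>r$ and $m-k\ge A_0r^2$. Every moment algorithm that learns all probit models to accuracy $(r\log_2m)^{-5r}$ has cost at least*
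$$\frac1{10}\Big(\frac{m-k}{8r^2}\Big)^{r/2}.$$
2. *Fix $\beta\in(0,1)$ and a polynomial-time computable $k(m)$ with $\log_2m\le k(m)\le m-m^\beta$ for large $m$. A polynomial-time learner for all probit models from top-$k(m)$ ballots would solve LPN in time $2^{O(\sqrt L\log L)}$.*

Taking $r\in\{k-2,k-1\}$, or taking $r$ to be an arbitrarily large constant, gives the following.

**Corollary 1.** *For fixed $k\ge5$, the cost at accuracy $(k\log_2m)^{-5k}$ is $\Omega_k(m^{k/2-1})$. If $k(m)\to\infty$ and $k(m)\le m-m^\beta$ for a fixed $\beta>0$, the cost at accuracy $1/m$ is $m^{\omega(1)}$.*

A histogram costs $m^{O(k)}/\epsilon^2$, while at $k=m-1$ the cost is polynomial by Theorem 1. The conjecture of [2] concerns PL, and we do not settle it. Corollary 1 shows that its principle, that shorter ballots are cheaper to process, does not extend to correlated utilities.

**Corollary 2.** *The cost bounds and reductions of Theorems 2 and 3 also hold for each of the following classes, with unrestricted parameter sizes:*

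- *probit models with positive definite $\Sigma$;*
- *PL models in which each agent draws $(\log\gamma_1,\ldots,\log\gamma_m)$ from a common multivariate normal distribution.*

## 5 Future Work

Our lower bounds require finer accuracy as their exponent grows. We do not know whether a single constant accuracy already has superpolynomial cost. We also do not know the complexity for uniformly random menus, or for ballots over $\mathcal C$ that omit only a few alternatives. On the positive side, it would be useful to reduce the polynomial in Theorem 1 and to extend that theorem to mixed logit.

# Supplementary Material

## A Proofs

### A.1 Upper Bounds

**Proof of Lemma 1.** First suppose that the two models have the same finite thresholds and positive definite correlation matrices $R,R'$. We follow the interpolation argument of [17].

Plackett's identity [18] says that differentiating the normal density in $R_{ab}$ is the same as differentiating it once in each of the coordinates $a$ and $b$. Integrating over the orthant of an outcome $y\in\{0,1\}^A$ gives
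$$\frac{\partial P(y)}{\partial R_{ab}}=\pm\phi_2(z_a,z_b;R_{ab})\Pr\big(X_e=y_e\text{ for }e\ne a,b\mid Z_a=z_a,Z_b=z_b\big).$$
The absolute values sum over $y$ to $4\phi_2(z_a,z_b;R_{ab})$. Integrate along the segment from $R$ to $R'$. Since $\partial\Phi_2/\partial\rho=\phi_2>0$,
$$\mathrm{TV}(P,P')\le2\sum_{a<b}\Big|\int_{R_{ab}}^{R'_{ab}}\phi_2(z_a,z_b;\rho)\,d\rho\Big|=2\sum_{a<b}|M_{ab}-M'_{ab}|.$$
Singular matrices and infinite thresholds follow by continuity.

In general, put $e_a=|M_{aa}-M'_{aa}|$ and move the thresholds of $P'$ to those of $P$, keeping the same normal vector. This changes $P'$ by at most $\sum_ae_a$ in total variation, and it changes $M'_{ab}$ by at most $e_a+e_b$. Hence
$$\mathrm{TV}(P,P')\le2\sum_{a<b}|M_{ab}-M'_{ab}|+(2|A|-1)\sum_ae_a.\qquad\square$$

**Proof of Theorem 1.** Let $(z,R)$ be the true threshold model. We first analyze Steps 2 and 3 and the predictor, assuming that for all $a,b$,
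$$\max\big\{\delta_0,\ |\hat M_{ab}-M_{ab}|,\ |\hat M_{aa}-M_{aa}|,\ |\hat M_{bb}-M_{bb}|\big\}\le\delta_{ab}.\tag{2}$$

*Feasibility.* Each of $\Phi(\hat z_a),\Phi(\hat z_b)$ is within $2\delta_{ab}$ of its true value. So $\rho=R_{ab}$ has residual $|\Phi_2(\hat z_a,\hat z_b;\rho)-\hat M_{ab}|\le5\delta_{ab}$.

Since $\phi_2\le(2\pi\sqrt{1-\rho^2})^{-1}$, changing $\rho$ by $v$ changes $\Phi_2$ by at most $\sqrt{|v|}/2$. By quadrature on a grid, we can therefore compute in polynomial time an interval that contains every $\rho$ with residual at most $6\delta_{ab}$, and no $\rho$ with residual above $7\delta_{ab}$. We solve Step 3 with these intervals.

The feasible set contains $(1-\delta_0^2/2)R+(\delta_0^2/2)\mathrm{Id}$. It also contains every symmetric perturbation of this matrix by at most $\delta_0^2/(4N)$ in each off-diagonal entry. Thus it is a bounded convex set with an efficient separation oracle and an inscribed ball of inverse polynomial radius. The ellipsoid method finds a point of such a set in polynomial time [11]. If (2) fails and this time bound is exceeded, we use $\hat R=\mathrm{Id}$.

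*Error.* Let $Q$ be the fitted threshold model. Its moments differ from $M$ by at most $8\delta_{ab}$ in entry $(a,b)$, and by at most $2\delta_{ab}$ in entry $(a,a)$. By Lemma 1, its restriction to the pairs in $S$ is within
$$12\sum_{a,b\subseteq S}\delta_{ab}\tag{3}$$
of the truth.

For a list $d$, let $O(d)$ be the event on which the predictor conditions. These events are nested along a ranking. If $d'$ extends $d$ by one entry, the predictor selects that entry with probability at least $Q(O(d'))/Q(O(d))$. So it generates each full ranking $d$ with probability at least $Q(O(d))$. The events $O(d)$ for full rankings are disjoint, and their true probabilities are $P(d|S)$. Hence (3) also bounds $\mathrm{TV}(\hat P(\cdot|S),P(\cdot|S))$.

*Running the predictor.* Each $O(d)$ is a product of lines and half-lines in the coordinates $Z_a$. By the bounds on $\hat z$ and $\hat R$, its probability is at least $\exp(-\mathrm{poly}(N,1/\delta_0))$. We may therefore truncate it to a box of polynomial size with negligible relative loss. On this box, the log-density is concave and has a polynomial Lipschitz constant.

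Such a density can be sampled in time polynomial in the dimension, the size of the box, the Lipschitz constant and the inverse total variation error [1]. We allow error $\epsilon/(2m)$ per entry, which adds at most $\epsilon/2$ overall.

*Sample size.* Conditional on the menus, Hoeffding's inequality gives (2) with probability at least $0.99$. Here we use $n_{aa},n_{bb}\ge n_{ab}$.

Let $\pi_{ab}=\Pr(a\cup b\subseteq S)$. Then $E[1/(n_{ab}+1)]\le1/(n\pi_{ab})$ and $\sum_{a,b}\pi_{ab}\le s^4/4$. By Cauchy-Schwarz, the expectation of (3) over $S$ and the data is at most
$$12\sqrt{\frac{\ln(200N^2)}n}\sum_{a,b}\sqrt{\pi_{ab}}\le3m^2s^2\sqrt{\frac{\ln(200N^2)}n}.$$
For the stated $n$, this is at most $\epsilon/8$. By Markov's inequality, the average of (3) over $S$ is at most $\epsilon/2$ with probability at least $3/4$.

*Moment version.* Query $\pi_{ab}$ and $\pi_{ab}M_{ab}$ with tolerance $\tau=(\epsilon/24m^4)^2$. Let $\hat M_{ab}$ be the ratio of the answers, clipped to $[0,1]$, or $0$ if $\hat\pi_{ab}\le0$. When $\hat\pi_{ab}>0$, its error is at most $2\tau/\hat\pi_{ab}$.

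Put $\delta_0=4\sqrt\tau$. Set $\delta_{ab}=\delta_0$ if $\hat\pi_{ab}\ge\sqrt\tau$, and $\delta_{ab}=1$ otherwise. In the first case $\hat\pi_{aa},\hat\pi_{bb}\ge\sqrt\tau/2$, so (2) always holds. In both cases $\pi_{ab}\delta_{ab}\le4\sqrt\tau$. The average of (3) is thus at most $48N^2\sqrt\tau\le\epsilon/2$. $\square$

**Proof of Proposition 1.** Partition $[0,1]^{N\times N}$ into cubes of side at most $\epsilon/(30N^2)$. From each cube that contains a probit moment matrix, select one probit model. By Lemma 1, the selected models form an $\epsilon/10$-net $\mathcal H$ for full rankings, and hence for ballots from any menu. Also $\log|\mathcal H|=O(m^4\log(m/\epsilon))$.

We apply minimum distance estimation [21]. For each two members $P',P''$ of $\mathcal H$, form the test $B(S)=\{d:P'(d|S)>P''(d|S)\}$. Return the $\hat P\in\mathcal H$ that minimizes, over the worst test, the absolute sample average of $\mathbf 1\{d\in B(S)\}-\hat P(B(S)|S)$.

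With $O(\epsilon^{-2}\log|\mathcal H|)$ observations, all these averages are within $\epsilon/10$ of their means with probability at least $2/3$. Then $\hat P$ differs from the truth by at most $3\epsilon/10$ on every test. It is therefore within $4\epsilon/10$ of the best member of $\mathcal H$, and its error is at most $\epsilon/2$. $\square$

### A.2 The Cycle of Twins

In Example 2, let $Y_t=\max(W_{t,+},W_{t,-})$, and let $\omega_t$ be the sign that attains the maximum. Put $\sigma=x_1\cdots x_r$ and
$$F_h(u)=\Phi(h-\lambda u)\,\Phi(h+\lambda u).$$
Given $\xi$, the $Y_t$ are independent, and $\Pr(Y_t\le h\mid\xi)=F_h(\xi_t+x_t\xi_{t+1})$.

For an even function $F:\mathbb R\to[0,1]$, define
$$\kappa(F)=-E[\xi_1\xi_2F(\xi_1+\xi_2)].$$

**Lemma 2.**

1. *The law of $Y=(Y_1,\ldots,Y_r)$ depends on $x$ only through $\sigma$. Given $Y$, each individual $\omega_t$ is uniform.*
2. *For even $F:\mathbb R\to[0,1]$, we have $E\prod_tF(\xi_t+x_t\xi_{t+1})=A_F+\sigma B_F$, where*
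$$A_F\ge\big(EF(\xi_1+\xi_2)\big)^r,\qquad\kappa(F)^r\le B_F\le\big(\tfrac12\sup F\big)^r.$$
3. *$\kappa(F_h)>0$ for all $h$. There is an absolute constant $\kappa_0>0$ such that $\kappa(F_h)\ge\kappa_0\lambda^2$ for $h\in[0,1]$.*

**Proof.** *Part 1.* Replace each $\xi_t$ by $e_t\xi_t$, for fixed signs $e_t$. This preserves the law of $\xi$. Since $F_h$ is even, it has the effect of replacing $x_t$ by $e_te_{t+1}x_t$. Any two sign patterns with the same product are related in this way, which proves the first claim.

For the second claim, negate $\xi$ and exchange $\eta_{t,+}$ with $\eta_{t,-}$ for all $t$. This preserves the measure, fixes $Y$, and flips every $\omega_t$.

*Part 2.* Let $K$ be the operator with kernel $F(u+v)$ on $L^2$ of the standard normal measure. It is self-adjoint and Hilbert-Schmidt. It commutes with the reflection $(Jf)(u)=f(-u)$, and $KJ$ has kernel $F(u-v)$. If $j$ of the signs $x_t$ are negative, the expectation is
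$$\operatorname{tr}(K^rJ^j)=\operatorname{tr}K_{\rm even}^r+\sigma\operatorname{tr}K_{\rm odd}^r,$$
where the subscripts denote the restrictions to even and odd functions.

Since $r$ is even, each trace is at least the $r$th power of the corresponding operator norm. Testing with the unit vectors $1$ and $u$ gives the two lower bounds. The kernel of $K_{\rm odd}$ is $\frac12(F(u+v)-F(u-v))$, so its Hilbert-Schmidt norm is at most $\frac12\sup F$. This gives the upper bound.

*Part 3.* Write $G=(\xi_1+\xi_2)/\sqrt2$. Since $E[\xi_1\xi_2\mid G]=(G^2-1)/2$,
$$\kappa(F_h)=-\tfrac12\operatorname{Cov}\big(G^2,F_h(\sqrt2G)\big).$$
The function $F_h$ is even and strictly log-concave, so it strictly decreases in $|u|$. Hence $\kappa(F_h)>0$.

Gaussian integration by parts gives $\kappa(F_h)=-EF_h''(\xi_1+\xi_2)$. So $\kappa(F_h)/\lambda^2$ extends continuously to $\lambda=0$, with value $2\phi(h)^2+2h\phi(h)\Phi(h)$. The extension is positive on the compact set $(h,\lambda)\in[0,1]\times[0,1/2]$, and $\kappa_0$ is its minimum. $\square$

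### A.3 Parity Families

Let $P_\theta$, for $\theta\in\{0,1\}^L$ and $L\ge2$, be laws of an observation with a common, known menu distribution. We call them a *parity family* with *gap* $\Delta>0$ and *defect* $\zeta\le2^{-L}\Delta/100$ if there are laws $Q_\pm^I$, disjoint events $E_I$, and numbers $p_\pm$ with $p_+-p_-=\Delta$, such that:

- each $P_\theta$ is within total variation $\zeta$ of $P_\theta^\circ=2^{-L}\sum_{I\in\{0,1\}^L}Q^I_{\chi_\theta(I)}$;
- $Q^I_\sigma(E_I)=p_\sigma$, and $Q^I_\sigma(E_{I'})=0$ for $I'\ne I$.

**Lemma 3.** *Consider a parity family, and let $\bar p$ be within $\Delta/20$ of $(p_++p_-)/2$.*

1. *Every moment algorithm that learns the family to accuracy $\Delta/40$ has cost at least $2^L/10$.*
2. *Suppose that the elements of each $E_I$ can be listed. Given $\bar p$ and a predictor of error at most $\Delta/40$ for $P_\theta$, we can find $\theta$ with probability $0.98$, using $\mathrm{poly}(m,L,1/\Delta,\max_I|E_I|)$ operations and predictor calls.*

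**Proof.** For a law $P'$, define $\hat y(I)=\operatorname{sign}(2^LP'(E_I)-\bar p)$. Suppose that $\mathrm{TV}(P',P_\theta^\circ)\le\Delta/20$. Then
$$2^{-L}\sum_I\big|2^LP'(E_I)-p_{\chi_\theta(I)}\big|\le\Delta/10.$$
Each $I$ with $\hat y(I)\ne\chi_\theta(I)$ has a summand of at least $9\Delta/20$. Therefore
$$\Pr_I\big(\hat y(I)\ne\chi_\theta(I)\big)\le2/9.\tag{4}$$
Distinct parities disagree on half of the inputs. So a given predictor has error at most $\Delta/40$ for at most one $\theta$.

*Part 1.* If $\tau<4\zeta$, then $\tau^{-2}\ge2^L$ and we are done. Otherwise, fix the randomness of the algorithm. Consider the run in which each query $g$ is answered by its mean under $2^{-L}\sum_I(Q_+^I+Q_-^I)/2$.

This answer differs from the mean under $P_\theta^\circ$ by the Fourier coefficient at $\theta$ of the function
$$I\mapsto\tfrac12\big(E_{Q^I_+}g-E_{Q^I_-}g\big)\in[-1,1].$$
By Parseval's identity, at most $4/\tau^2$ of these coefficients exceed $\tau/2$ in absolute value. Passing from $P_\theta^\circ$ to $P_\theta$ changes a mean by at most $2\zeta\le\tau/2$. So the whole run is valid for all but $4q/\tau^2$ values of $\theta$.

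For each $\theta$, use the oracle that gives these answers whenever they are valid. Averaged over $\theta$, the success probability is at most $(4q/\tau^2+1)2^{-L}$. This must be at least $2/3$, so $q/\tau^2\ge2^L/10$.

*Part 2.* At each menu and initial segment, replace the law of the predictor's next entry by the empirical law of $T$ independent calls. This defines a random law $P'$ whose expected distance from $\hat P$ is at most $m\sqrt{m/T}$. For $T=\mathrm{poly}(m,1/\Delta)$, the distance is at most $\Delta/100$ with probability $0.99$. In that case, (4) holds.

We generate these empirical laws only when they are needed, and store them. This lets us evaluate $P'(E_I)$, and hence $\hat y(I)$. Let $I^{(j)}$ be $I$ with bit $j$ flipped. By (4), for uniform $I$, the product $\hat y(I)\hat y(I^{(j)})$ equals $(-1)^{\theta_j}$ with probability at least $5/9$. A majority of $O(\log L)$ trials for each $j$ recovers $\theta$ with probability $0.99$. $\square$

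In both constructions below, $L=r\ell$. We split $\theta$ and $I$ into blocks $\theta^t,I_t\in\{0,1\}^\ell$, for $t=1,\ldots,r$. For $i\in\{0,1\}^\ell$, we set
$$W_{t,i,\pm}=\pm\lambda\big(\xi_t+(-1)^{\theta^t\cdot i}\xi_{t+1}\big)+\eta_{t,i,\pm},\tag{5}$$
with independent standard normal $\xi_t$ and $\eta_{t,i,\pm}$. For each $I$, the variables $W_{t,I_t,\pm}$ form a cycle of twins with $\sigma=\chi_\theta(I)$.

For the reductions, we append uniformly random coordinates to the LPN inputs, so that $L=r^2$ with $r$ even. We then take $\ell=r$.

### A.4 Proof of Theorem 2

*Construction.* Let $\lambda=1/2$ and $\ell=\lfloor\log_2\frac{m-1}{2r}\rfloor$. Then $\ell\ge1$ and $2^\ell\ge m/(2s)$.

Take $2r2^\ell$ alternatives with the utilities (5), and an *outside option* with an independent standard normal utility $H$. Any remaining alternatives also have independent standard normal utilities, and are never offered. The menu $S_I$ consists of the outside option and the twins $(t,I_t,\pm)$. The index $I$ is uniform.

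The $2r$ twins in a menu have covariance $\mathrm{Id}+\lambda^2BB^T$, where
$$\|Bv\|^2=2\sum_t(v_t+x_tv_{t+1})^2\le8\|v\|^2.\tag{6}$$
This gives the stated bounds on the eigenvalues.

By Lemma 2(1), the law of the winner in $S_I$ depends only on $\sigma=\chi_\theta(I)$. Let $E_I$ be the event that $S_I$ is offered and the outside option wins. We obtain a parity family with $\zeta=0$ and
$$p_\sigma=E_H\big[A_{F_H}+\sigma B_{F_H}\big].$$

*The gap.* By Lemma 2(2) and Jensen's inequality, $\Delta\ge2\big(E_H\kappa(F_H)\big)^r$.

To evaluate this, temporarily give $\xi_1,\xi_2$ correlation $\rho$. Then $EF_H(\xi_1+\xi_2)$ is the probability that $H$ beats both members of one pair of twins. The two utility differences are centered normals with correlation $(1-\rho)/(5+\rho)$. So this probability is
$$\frac14+\frac1{2\pi}\arcsin\frac{1-\rho}{5+\rho}.$$
At $\rho=0$, the derivative of $\phi_2(u,v;\rho)$ in $\rho$ is $uv\phi(u)\phi(v)$. Differentiating the probability at $0$ therefore gives
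$$E_H\kappa(F_H)=\frac{\sqrt6}{20\pi}>\frac1{26}.$$
Thus $\Delta/40\ge26^{-r}/20\ge6^{-s}$, using $r\ge4$. Part 1 of the theorem follows from Lemma 3(1).

*Simulation from noisy labels.* Since $-1<(\log\Phi)''<0$,
$$F_h(0)e^{-u^2/4}\le F_h(u)\le F_h(0).$$
Hence $EF_h(\xi_1+\xi_2)\ge F_h(0)/\sqrt2$. By Lemma 2(2), $B_{F_h}\le2^{-r/2}A_{F_h}$, and so $p_+\le3p_-$. Also $p_\pm\le1/2$.

Rotating the cycle preserves $\sigma$. Together with Lemma 2(1), this shows that all $2r$ twins have the same winning probability.

Given an LPN sample $(I,y)$, offer $S_I$. Select the outside option with probability $(3p_y-p_{-y})/2\in[0,1]$, and otherwise select a uniformly random twin. Since
$$\frac34\cdot\frac{3p_\sigma-p_{-\sigma}}2+\frac14\cdot\frac{3p_{-\sigma}-p_\sigma}2=p_\sigma,\tag{7}$$
the resulting observation has law $P_\theta$.

Now take $m=2r2^r+1$. Then $s=O(\log m)$, and both $m$ and $1/\epsilon=6^s$ are $2^{O(\sqrt L)}$. A polynomial-time learner uses $n=2^{O(\sqrt L)}$ observations.

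By simulating Example 2, we estimate $p_\pm$ to within $26^{-r}/(1000n)$ with probability $0.99$. This takes time $2^{O(\sqrt L)}$. Using the estimates, with probabilities clipped to $[0,1]$, changes the law of the $n$ observations by less than $0.01$. The estimates also supply $\bar p$. Running the learner and applying Lemma 3(2) finds $\theta$ with probability greater than $1/2$, in time $2^{O(\sqrt L)}$. $\square$

### A.5 Proof of Theorem 3

*Construction.* Suppose that $L=r\ell$ exceeds a sufficiently large absolute constant, $k>r$, and $m-k\ge2r^24^\ell$. Put $\lambda^2=1/(32rL^2)$.

Let $V$ be the normal variable determined by
$$\Pr(V>-L)=2^{-\ell-1},\qquad\Pr(V>L)=2^{-\ell-2}.$$
Let $V_{t,i}$ be independent copies of $V$, independent of (5). The *core* consists of the following alternatives, for $t\le r$ and $i,i'\in\{0,1\}^\ell$.

| Alternative | Utility | Identical copies |
|---|---|---|
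| marker $(t,i)$ | $V_{t,i}$ | $1$ |
| blocker $(t,\{i,i'\})$, $i\ne i'$ | $(V_{t,i}+V_{t,i'})/2$ | $r+1$ |
| twin $(t,i,\pm)$ | $V_{t,i}-L+W_{t,i,\pm}$ | $r+1$ |
| outside option | $0$ | $r+1$ |

The core has at most $2r^24^\ell$ members, and its utilities are jointly normal.

Add $k-r-1$ alternatives with a very large constant utility. Fill the set up to $m$ alternatives with a very negative constant utility. Except with a probability that we may make arbitrarily small, a top-$k$ ballot is then a fixed list followed by the top $r+1$ members of the core. We call these last entries the *core ballot*.

*Only one cycle matters.* Let $I_t=\arg\max_iV_{t,i}$. Then $I$ is uniform, and it is independent of (5) and of the order statistics within each block.

Suppose that all $W_{t,i,\pm}<L$. For $i\ne I_t$, the blocker $(t,\{I_t,i\})$ has utility at least $V_{t,i}$. Its $r+1$ copies therefore outrank both twins $(t,i,\pm)$. So deleting all twins with $i\ne I_t$ does not change the core ballot.

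Each $W_{t,i,\pm}$ has variance at most $2$. The supposition thus fails with probability at most $2r2^\ell e^{-L^2/4}$. Including the error from padding, we may take $\zeta=e^{-L^2/5}$.

*Only its parity matters.* Consider the core ballot after this deletion, conditional on all the $V_{t,i}$. Almost surely, ties occur only between identical copies. Once the ballot reaches an alternative that is not a marker, the copies of that alternative fill all remaining positions.

The ballot is therefore determined by the maxima $Y_t=\max_\pm W_{t,I_t,\pm}$ and at most one sign $\omega_t$. The index of that sign is itself determined by $Y$. By Lemma 2(1), the conditional law of the ballot depends on $\theta$ only through $\sigma=\chi_\theta(I)$. Let $Q^I_\sigma$ be this law, averaged over the $V_{t,i}$ given $I$, with the fixed list placed in front.

*The gap.* Let $E_I$ be the event that the core ballot lists the $r$ markers $(t,I_t)$ in any order, followed by the first copy of the outside option. These events are disjoint, and $|E_I|=r!$. The first marker to appear from any block is the largest in that block. Hence $Q_\sigma^I(E_{I'})=0$ for $I'\ne I$.

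Under $Q_\sigma^I$, the event $E_I$ occurs exactly when those $r$ markers are the only remaining core alternatives with positive utility. Write $V^{(1)}>V^{(2)}$ for the two largest marker utilities in a block. The condition for block $t$ is
$$0<V^{(1)}<-V^{(2)}\qquad\text{and}\qquad Y_t<L-V^{(1)}.$$
Given $\xi$, the blocks are independent. So $Q^I_\sigma(E_I)=A_F+\sigma B_F$, where
$$F(u)=E\Big[\mathbf 1\{0<V^{(1)}<-V^{(2)}\}\,F_{L-V^{(1)}}(u)\Big].$$

The tail function of $V$ is log-concave, so $\Pr(V>L-1)\ge2^{1/(2L)}\Pr(V>L)$. Consider the event that one marker in a block lies in $[L-1,L]$ and all the others lie below $-L$. Its probability is at least
$$2^\ell\cdot2^{-\ell-2}\,\frac{\ln2}{2L}\cdot\big(1-2^{-\ell-1}\big)^{2^\ell-1}\ge\frac1{24L}.$$
On this event the indicator in $F$ equals $1$, and $L-V^{(1)}\in[0,1]$. Since $\kappa$ is linear, Lemma 2(3) gives
$$\kappa(F)\ge\frac{\kappa_0\lambda^2}{24L}\ge\frac{\kappa_0}{768L^4}\ge L^{-5}.$$
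Hence $\Delta=2B_F\ge2L^{-5r}$. For large $L$ we have $\zeta\le2^{-L}\Delta/100$, because $r\le L$. We have constructed a parity family.

*Part 1.* Choose $\ell=\lfloor\frac12\log_2\frac{m-k}{2r^2}\rfloor$. A sufficiently large $A_0$ makes $L$ sufficiently large. Also,
$$2^L\ge\Big(\frac{m-k}{8r^2}\Big)^{r/2}.$$
Since $L\le\frac r2\log_2m$, we have $(r\log_2m)^{-5r}\le L^{-5r}/20\le\Delta/40$. Now apply Lemma 3(1).

*Part 2.* Take $\ell=r$ and $m=\lceil(2r^24^r)^{1/\beta}\rceil$. Then $k(m)\ge\log_2m>r$ and $m-k(m)\ge2r^24^r$, so the construction applies. It remains to simulate ballots from noisy labels.

For each $\sigma$, fix one sign pattern with product $\sigma$. Let $f_\sigma$ be the corresponding density of the vector (1) on $\mathbb R^{2r}$, and let $f_0$ be the standard normal density. By (6), on the box $[-L,L]^{2r}$,
$$e^{-1/4}\le e^{-8r\lambda^2}\le f_\sigma/f_0\le e^{8r\lambda^2L^2}=e^{1/4}.$$
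The function $g_y=(3f_y-f_{-y})/2$ integrates to $1$ and is nonnegative on this box. Its negative part therefore has mass $O(\zeta)$.

Given an LPN sample $(I,y)$, proceed as follows.

1. Repeatedly draw $W\sim f_y$, accepting with probability $\max\{0,1-f_{-y}(W)/(3f_y(W))\}$. Each trial succeeds with probability at least $2/3$. The accepted vector has a density within $O(\zeta)$ of $g_y$ in $L^1$.
2. Draw the $V_{t,i}$, and in each block swap the maximum into position $I_t$.
3. Use $W$ for the twins $(t,I_t,\pm)$, delete the other twins, and output the fixed list followed by the core ballot.

As in (7), $\frac34g_\sigma+\frac14g_{-\sigma}=f_\sigma$. So the output is within $O(\zeta)$ of $P_\theta$. The same bound holds when we use polynomially many trials and bits of precision.

Run the learner with $\epsilon=L^{-5r}/20$. The quantities $m$, $1/\epsilon$ and $r!$ are all $2^{O(\sqrt L\log L)}$, and hence so is the number $n$ of observations. Thus $n\zeta=o(1)$, and the learner succeeds on the simulated data with probability $2/3-o(1)$.

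We estimate $\bar p$ by sampling $Q^I_+$ and $Q^I_-$ for a fixed $I$, which needs no knowledge of $\theta$. Lemma 3(2) then finds $\theta$ with probability greater than $1/2$, in time $2^{O(\sqrt L\log L)}$. $\square$

### A.6 Proof of Corollary 2

Let $U$ be the utility vector of a model in either construction. Define
$$U'_j=\nu^2U_j-\nu j+G_j,$$
where the $G_j$ are independent of each other and of $U$. If they are standard normal, $U'$ is a probit model with positive definite covariance. If they are standard Gumbel, the ranking given $U$ is PL with log-weights $\nu^2U_j-\nu j$, and these are jointly normal.

As $\nu\to\infty$, the ranking of $U'$ converges almost surely to the ranking of $U$ with ties broken by index. So its law converges in total variation. For large $\nu$, the new models form a parity family with the same $Q^I_\sigma$ and an arbitrarily small additional defect. The proofs of Theorems 2 and 3 then apply unchanged. $\square$
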